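# Any Edge Is Enough: What the Tangent Kernel Determines About Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach, Kamath, Abbe and Srebro showed that gradient descent from an unbiased initialization can learn only if the tangent kernel has a slight edge over null prediction. We prove a converse. Every kernel is the tangent kernel of a model on which gradient descent matches any given statistical query algorithm, on every distribution where that kernel has an inverse-polynomial edge. A single model works for all sufficiently small stepsizes and for gradient flow. This characterizes the problems that are learnable from an unbiased initialization, and shows that a small edge places no limit on the final accuracy. What the edge does determine is robustness: measured in the absolute loss, it is the largest fraction of corrupted labels that a model with this tangent kernel can tolerate.

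## 1 Introduction

The Neural Tangent Kernel (NTK; Jacot et al., 2018) describes a differentiable model to first order around its initialization. Gradient descent on the model itself can do much better than this kernel, but the two are linked. Malach et al. (2021a) proved that if the initialization is *unbiased*, meaning that the model starts at the zero function, then gradient descent succeeds only when the NTK beats null prediction by an inverse-polynomial amount, called its *edge*. They also found a problem, leaky parities, that is learnable from a biased initialization although no kernel of polynomial size has such an edge. Unbiased initializations are therefore strictly weaker.

How much weaker? One reading of their theorem is that gradient descent amplifies what the kernel has found. We might then expect further necessary conditions. The edge might have to carry information about the target, or a new edge might be needed at each stage of training. This seems especially plausible for small steps, which cannot raise the loss appreciably, whereas all the separations of Malach et al. use one large step. We ask:

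> *Given the tangent kernel at initialization, what can be said about the outcome of gradient descent? Is having an edge the only constraint, and what does the size of the edge control?*

**Our Contributions.** In Theorem 1 of Section 3 we show that having an edge is the only constraint. Choose any initial predictor, any tangent features and any statistical query (SQ) algorithm. We construct a smooth model with exactly this first-order expansion, on which gradient descent matches the algorithm whenever the initial gradient is not negligible. The guarantee holds for each source distribution separately, against adversarial gradient errors, and for all sufficiently small stepsizes at once.

In Section 4 we deduce that a problem is learnable from an unbiased initialization if and only if it is SQ learnable and some fixed kernel has an edge on it. The edge need not say anything about the target: adding one fixed labeled point makes leaky parities learnable (Separation 1). We also find that large steps add no power when the model may be chosen freely. This strengthens the SQ simulation of Abbe et al. (2021), whose model is built for a particular stepsize.

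In Section 5 we identify what the size of the edge controls. If gradient descent tolerates the corruption of a $\rho$ fraction of the labels, then its NTK has edge more than $\rho$ in the absolute loss (Theorem 2). Conversely, any kernel with a slightly larger edge is the NTK of a model that matches a given SQ algorithm under all such corruptions (Theorem 3). For every $\rho<1/2$, there are problems on which no kernel does appreciably better than this bound (Separation 2).

| Gradient descent beats null prediction | What is forced | Nothing more is forced |
|---|---|---|
| From an unbiased initialization | NTK edge $\ge 1/\mathrm{poly}$ (Malach et al., 2021a) | Any kernel with such an edge suffices (Theorem 1) |
| From an unbiased initialization, with a $\rho$ fraction of labels corrupted | NTK absolute edge $>\rho$ (Theorem 2) | Theorem 3, Separation 2 |
| From any initialization, with a $\rho$ fraction of labels corrupted | Absolute edge $>\rho$ for a kernel depending on the input distribution (Theorem 2) | Separation 2 |

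*Table 1: Summary of results.*

## 2 Differentiable Learning, Kernels and Statistical Queries

The input space $\mathcal X$ is finite, with $n=\lceil\log_2|\mathcal X|\rceil$, and labels are in $\{\pm1\}$. The loss of a predictor on a source distribution $\mathcal D$ is $\mathcal L_{\mathcal D}(h)=\frac12\mathbb E(h(x)-y)^2$, and its *edge* is $\frac12-\mathcal L_{\mathcal D}(h)$.

**Differentiable Learning.** We use the framework of Malach et al. (2021a). A model $f_\theta(x)$ with $\theta\in\mathbb R^p$ has tangent features $\phi_\theta=(f_\theta,\nabla_\theta f_\theta)$ and scale $C_f=\sup_{\theta,x}\|\phi_\theta(x)\|$. A run of *$\tau$-approximate gradient descent* is a sequence
$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \|g_t-\nabla_\theta\mathcal L_{\mathcal D}(f_{\theta_t})\|\le\tau,\qquad 0\le t<T .$$
It *ensures error $\varepsilon$* if every run ends with loss at most $\varepsilon$.

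We say that a model ensures error $\varepsilon$ **at every small stepsize**, with thresholds $(\tau_0,\eta_0)$, if it does so for all $\tau\le\tau_0$ and all stepsize sequences with $0<\eta_t\le\eta_0$ and $1\le\sum_t\eta_t\le1/\tau_0$. For example, one may take $\lceil1/\eta\rceil$ steps of any fixed size $\eta\le\eta_0$.

**Kernels.** For $K(x,x')=\langle\phi(x),\phi(x')\rangle$, let $\mathcal F(K,B)$ be the set of predictors $\langle w,\phi\rangle$ with $\|w\|\cdot\sup_x\|\phi(x)\|\le B$. The NTK is the kernel of $\phi_{\theta_0}$. Normalize $\sup_x\|\phi(x)\|=1$ and put $v=\mathbb E[y\phi(x)]$. Expanding the square loss, and taking $w=v$ for the lower bound, gives for $B\ge1$
$$\tfrac12\|v\|^2\ \le\ \text{best edge in }\mathcal F(K,B)\ \le\ B\|v\|. \tag{1}$$

**Statistical Queries.** An SQ algorithm $\mathcal A$ (Kearns, 1998) adaptively asks $q$ queries $\Phi:\mathcal X\times\{\pm1\}\to[-1,1]$. It receives each value $\mathbb E_{\mathcal D}\Phi$ up to an additive tolerance $\xi\le1$, and outputs $h:\mathcal X\to[-1,1]$. Like gradient descent above, our SQ algorithms are deterministic. We write $\mathrm{err}_{\mathcal D}(\mathcal A)$ for the supremum of the loss of the output over all valid answers.

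## 3 Any Edge Is Enough

If the initial gradient has norm at most $\tau$, approximate gradient descent may never move. This is the source of the theorem of Malach et al. We show that the first-order expansion of a model presents no other obstacle.

**Theorem 1.** *Let $f_0:\mathcal X\to[-1,1]$, let $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi(x)\|\le1$, let $\mathcal A$ make $q$ queries of tolerance $\xi$, and let $\gamma,\delta\in(0,1)$. Put $N=n+q+1/\xi+1/\gamma+1/\delta$. There is a model $f_\theta$ with $d+\mathrm{poly}(N)$ parameters, initialized at $\theta_0=0$, with the following properties.*

1. *In a neighborhood of $\theta_0$ we have $f_\theta(x)=f_0(x)+\langle u,\phi(x)\rangle$, where $u$ denotes the first $d$ parameters.*
2. *On every $\mathcal D$ with $\|\mathbb E[(y-f_0(x))\phi(x)]\|\ge\gamma$, the model ensures error $\mathrm{err}_{\mathcal D}(\mathcal A)+\delta$ at every small stepsize.*
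3. *On every $\mathcal D$, it ensures error $\mathcal L_{\mathcal D}(f_0)+\delta$ at every small stepsize.*

*The scale $C_f$, the Lipschitz constant of $\nabla_\theta f$, $1/\tau_0$ and $1/\eta_0$ are all at most $\mathrm{poly}(N)$. If $f_0$, $\phi$ and $\mathcal A$ (with its queries and output) are computable in polynomial time, then so are $f$ and $\nabla_\theta f$, given polynomial advice.*

With $f_0=0$, the initialization is unbiased and the NTK is exactly the kernel of $\phi$.

The construction must overcome three difficulties. First, parameters move almost continuously, so the recorded answer to a query may land between two branches of $\mathcal A$. Second, from an unbiased start the gradient contains only correlations with the labels. Seeing the input distribution requires a shift of the output, which costs loss, and we must pay for it with the edge. Third, the speed of the trajectory depends on the unknown $\mathcal D$, and this distorts every measurement.

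**Decision trees with a margin.** A *sign tree* is a binary tree with a query at each internal node and a predictor at each leaf. A distribution $\mathcal D$ follows a path in the tree by moving from the query $\Phi$ to the child $\operatorname{sign}(\mathbb E_{\mathcal D}\Phi)$, where $\operatorname{sign}(0)=1$. All claims in this section are proved in Appendix A.

**Claim 1.** *There is a list of $\mathrm{poly}(N)$ sign trees of depth $\ell=q\lceil5/\xi\rceil$ such that, for every $\mathcal D$, some tree on the list has both of these properties: every query on the path of $\mathcal D$ satisfies $|\mathbb E_{\mathcal D}\Phi|\ge\zeta:=\xi/(24q)$, and the leaf reached has loss at most $\mathrm{err}_{\mathcal D}(\mathcal A)$.*

The model runs all these trees in parallel. The unknown speed will affect the measurements through a single number $\lambda\in[-1/\gamma,1/\gamma]$, which we guess. A *copy* $j$ consists of a tree and a guess $\lambda_j$ from a grid of spacing at most $\zeta/4$ spanning this interval. There are $M=\mathrm{poly}(N)$ copies.

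Write $\Phi_{j\pi}$ and $h_{j\pi}$ for the query or leaf of copy $j$ at the sign sequence $\pi$. Put $\bar y=y-f_0(x)$. Since labels are binary, each query can be written as
$$\Phi(x,y)=\Phi^0(x)+\bar y\,\Phi^1(x),\qquad |\Phi^0|,|\Phi^1|\le1 .$$

**The differentiable model.** Let $\sigma$ be the sigmoid used by Malach et al. It equals $0$ on $(-\infty,0]$, $2z^2$ on $[0,\frac12]$, $1-2(1-z)^2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. With $\beta=\gamma/16$, define
$$\psi(s)=2\sigma(2s)-2\sigma(2s-1),\qquad \omega(s)=\tfrac12\psi(s)-\psi(s-2)+\tfrac12\psi(s-4),$$
$$b(s)=\beta\sum_{k=1}^{\ell}\big(\sigma(s-6k-1)-\sigma(s-6k-3)\big).$$
The function $\psi$ is a bump on $[0,1]$ with integral $1$. We call $[6k,6k+5]$ *block $k$*. On the three bumps of $\omega(s-6k)$, the function $b$ is constant, with values $0$, $\beta$ and $0$. Hence
$$\int\omega(s-6k)\,ds=\int s\,\omega(s-6k)\,ds=0,\qquad\int b(s)\,\omega(s-6k)\,ds=-\beta. \tag{2}$$

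The parameters are $\theta=(u,w,a)\in\mathbb R^d\times\mathbb R^{M\times\ell}\times\mathbb R^M$. Let $\kappa=N^{-c}$ for a sufficiently large absolute constant $c$. We call $s=\|u\|/\kappa$ the *clock*, and put $s_*=6\ell+7$. The model is
$$f_\theta=f_0+\sigma(4-\|\theta\|)\Big[\langle u,\phi\rangle+\kappa\, b(s)+\underbrace{\kappa^3\sum_{j,k}w_{jk}P_{jk}}_{\text{query term}}+\underbrace{G\,\langle a,H\rangle}_{\text{output term}}\Big], \tag{3}$$
where
$$\begin{aligned}
m_\pi(w_j)&=\prod_{i\le|\pi|}\sigma\big(2\pi_iw_{ji}/\kappa^6-1\big),\\
P_{jk}&=\sum_{|\pi|=k-1}m_\pi(w_j)\Big[\omega(s-6k)\,\Phi^0_{j\pi}+\kappa\beta\,\psi(s-6k)\big(\Phi^1_{j\pi}+\lambda_j\Phi^0_{j\pi}\big)\Big],\\
H_j&=\sum_{|\pi|=\ell}m_\pi(w_j)\,(h_{j\pi}-f_0),\\
G&=(1-S)\,\sigma(s-s_*)+S/\kappa,\qquad S=\sigma\big(\|a\|/\kappa^{15}-1\big).
\end{aligned}$$

The edge drives $u$ outward, and this advances the clock. During block $k$, the weight $w_{jk}$ accumulates the answer to the $k$th query of copy $j$. The factors $m_\pi$ select this query according to the signs of the earlier answers. After the last block, $a$ fits a linear combination of the leaves. Once $a$ has left a tiny ball, the gain $G$ is large and independent of the clock, so the fit finishes even if the edge has vanished by then.

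Each sum over $\pi$ has at most one nonzero term, determined by the signs of $w_j$. Each Euclidean norm in (3) occurs inside a function that is constant on an interval of inverse-polynomial length around zero. The bounds on scale, smoothness and evaluation time follow. Property 1 holds because $b$, $P_{jk}$ and $G$ vanish near $\theta=0$.

**The trajectory.** We analyze any Lipschitz path with $\theta(0)=0$ and
$$\|\dot\theta+\nabla\mathcal L(\theta)\|\le\kappa^{16}\quad\text{almost everywhere}, \tag{4}$$
where $\mathcal L(\theta)=\mathcal L_{\mathcal D}(f_\theta)$. Gradient flow is one such path. Expanding the square in (4) gives
$$\tfrac{d}{dt}\mathcal L\le\tfrac12\kappa^{32}-\tfrac12\|\dot\theta\|^2. \tag{5}$$

Let $v=\mathbb E[\bar y\phi]$ and $V=\|v\|$, and assume $V\ge\gamma$. The *first phase* lasts until $\|a\|=\kappa^{14}$, $s=s_*+2$ or $t=1$, whichever comes first. The notation $O^*(\cdot)$ hides a polynomial in $N$ that does not depend on $c$, $d$, $\mathcal D$ or the path.

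**Claim 2.** *During the first phase, $\|u\|$ grows at a rate between $\gamma/2$ and $3$, and the clock reaches $s_*$. Moreover, there is $\lambda\in[-1/\gamma,1/\gamma]$, depending on $\mathcal D$ but not on the path, such that for every $k\le\ell$ and every function $Q(x)$ with $|Q|=O^*(1)$, the integrals over the first phase satisfy*
$$\begin{aligned}
\int\psi(s-6k)\,\mathbb E[(y-f_\theta)Q]\,dt&=\frac{\kappa}{V}\big(\mathbb E[\bar yQ]+O^*(\kappa)\big),\\
\int\omega(s-6k)\,\mathbb E[(y-f_\theta)Q]\,dt&=\frac{\kappa^2\beta}{V}\big(\mathbb E[Q]-\lambda\,\mathbb E[\bar yQ]+O^*(\kappa)\big).
\end{aligned}$$

The second formula contains $\mathbb E[Q]$, a statistic of the inputs alone. The model obtains it while the loss is decreasing.

**Claim 3.** *There are a copy $j^*$ and a predictor $h^*$ with $\mathcal L_{\mathcal D}(h^*)\le\mathrm{err}_{\mathcal D}(\mathcal A)$ such that, from the time the clock reaches $s_*$ to the end of the first phase, $H_{j^*}=h^*-f_0$ and $|w_{j^*k}|\ge2\kappa^6$ for all $k$.*

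**Claim 4.** *At some time $t\le1$ we have $\mathcal L(\theta(t))\le\mathcal L_{\mathcal D}(h^*)+\delta/2$.*

*Proof of Theorem 1.* Let $\Lambda=\mathrm{poly}(N)$ bound both $\|\nabla\mathcal L\|+1$ and the Lipschitz constant of $\nabla\mathcal L$. Set $\tau_0=\kappa^{16}/2$ and $\eta_0=\tau_0/\Lambda^2$. Interpolate a run linearly, giving step $t$ the duration $\eta_t$. The gradient changes by at most $\tau_0$ within a step, so the resulting path satisfies (4). By (5), the loss rises by at most $\kappa^{16}\le\delta/2$ over any interval of length at most $1/\tau_0$. This gives Property 3, and together with Claims 3 and 4 it gives Property 2. ∎

## 4 Learning from an Unbiased Initialization

A *learning problem* is a sequence of families $\mathcal P_n$ of source distributions. Fix $\varepsilon\in[0,\frac12)$. A class of methods *learns* the problem if, for every $n$ and $\delta$, some method of complexity $\mathrm{poly}(n,1/\delta)$ ensures error $\varepsilon+\delta$ on all of $\mathcal P_n$. Complexity refers to $q$ and $1/\xi$ for SQ algorithms. For gradient descent it refers to $p$, $C_f$, $T$ and $1/\tau$, with no restriction on the stepsize. For learning at every small stepsize, $1/\eta_0$ and $1/\tau_0$ replace $T$ and $1/\tau$.

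The problem *has a kernel edge* if there are kernels $K_n$ of polynomial dimension such that, for each $\mathcal D\in\mathcal P_n$, the class $\mathcal F(K_n,\mathrm{poly}(n))$ contains a predictor with edge $1/\mathrm{poly}(n)$.

**Corollary 1.**

1. *Gradient descent learns a problem if and only if the problem is SQ learnable. It then also learns it at every small stepsize, starting from the constant predictor $-1$.*
2. *Gradient descent learns a problem from an **unbiased** initialization if and only if the problem is SQ learnable and has a kernel edge. It then also does so at every small stepsize.*
3. *If each $\mathcal P_n$ has a single input distribution, these two notions of learnability coincide.*

*Proof.* A run of gradient descent can be simulated with $Tp$ queries of tolerance $\tau/(\sqrt p\,C_f(C_f+1))$. Clipping its output to $[-1,1]$ does not increase the loss. So SQ learnability is necessary in all cases.

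For Part 1, apply Theorem 1 with $f_0=-1$, $\phi=1$ and $\gamma=\delta$. Here $\mathbb E[(y-f_0)\phi]=2\Pr[y=1]=\mathcal L_{\mathcal D}(f_0)$. Either Property 2 applies, or Property 3 gives error at most $2\delta$.

For Part 2, suppose an unbiased model ensures error below $\frac12$. Then $\|\mathbb E[y\nabla f_{\theta_0}]\|>\tau$, since otherwise a run could stay at $\theta_0$. By (1), its NTK has an edge. Conversely, given a kernel edge, (1) lets us apply Theorem 1 with $f_0=0$ and $\gamma=1/\mathrm{poly}(n)$.

For Part 3, Theorem 2 of Malach et al. (2021a) provides a kernel edge. It also follows from (1) and inequality (6) below, with $\rho=0$. ∎

The conditions in Part 2 are independent: the kernel with the edge need have nothing to do with the SQ algorithm. Here is an extreme case.

**Separation 1.** *For every $\mu=1/\mathrm{poly}(n)\le\frac12$ there is a learning problem in which a fixed input $x_0$ has mass $\mu$ and label $1$ under every source distribution, such that*

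- *[Gradient Descent] a polynomial-size model with an unbiased initialization, whose only nonzero tangent feature is the indicator of $x_0$, ensures error $\mu$ at every small stepsize; but*
- *[Kernels] no kernel with polynomial norm ensures an edge above $\mu/2+2^{-\Omega(n)}$; and*
- *[Without $x_0$] after conditioning on $x\ne x_0$, no polynomial-size model with an unbiased initialization and $\tau/C_f=1/\mathrm{poly}(n)$ ensures error below $\frac12$.*

*Proof.* Start from the leaky parities of Malach et al., with $\alpha=\mu/2$. Here $I\subseteq[n]$ has at least two elements. With probability $1-\alpha$, the input is uniform in $\{\pm1\}^n$ and its label is $\chi_I(x)=\prod_{i\in I}x_i$. Otherwise the input is the sign vector of $I$ and the label is random. Add a new point $x_0$ with mass $\mu$ and label $1$.

An SQ algorithm reads $I$ from the coordinate means and attains loss at most $\alpha$. Theorem 1, with $\gamma=\mu$ and $\delta=\mu/2$, gives the first item. Separation 4 of Malach et al. states that polynomial-norm kernels ensure an edge of only $2^{-\Omega(n)}$ on leaky parities, and $x_0$ adds at most $\mu/2$. The third item is their Separation 5. ∎

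## 5 The Size of the Edge Measures Robustness

The example above is fragile, since randomizing the label of $x_0$ stops gradient descent. We now show that a small edge always has this consequence.

A *$\rho$-corruption* of $\mathcal D$ draws $(x,y)\sim\mathcal D$ and flips the label with probability $r(x,y)$, where $\mathbb E\,r\le\rho$. The *absolute edge* of a predictor is
$$\mathrm{edge}^{\rm abs}_{\mathcal D}(h)=\tfrac12-\tfrac12\mathbb E|y-h(x)| .$$
Thresholding $h$ at a uniform point of $[-1,1]$ gives expected classification error at most $\frac12-\mathrm{edge}^{\rm abs}_{\mathcal D}(h)$ (Kalai et al., 2008).

### 5.1 Robustness Forces a Large Edge

As in Malach et al., let $\tilde\theta_0,\dots,\tilde\theta_T$ be the exact gradient descent iterates from $\theta_0$ when all labels are replaced by $0$. The *average tangent kernel* $\bar K$ has feature map proportional to $\bar\phi=(\phi_{\tilde\theta_0},\dots,\phi_{\tilde\theta_T})$. It depends on $\mathcal D$ only through the input distribution.

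**Theorem 2.** *Consider $\tau$-approximate gradient descent on any model, with any stepsizes.*

1. *If the initialization is unbiased and error below $\frac12$ is ensured on every $\rho$-corruption of $\mathcal D$, then some $h\in\mathcal F(\mathrm{NTK},C_f/\tau)$ has $\mathrm{edge}^{\rm abs}_{\mathcal D}(h)>\rho$.*
2. *For any initialization, if error below $\frac12-\gamma$ is ensured on every $\rho$-corruption of $\mathcal D$, then some $h\in\mathcal F\big(\bar K,\ C_f\sqrt{T+1}/\min\{\tau,\gamma\}\big)$ has $\mathrm{edge}^{\rm abs}_{\mathcal D}(h)>\rho$.*

*Proof.* For a feature map $\phi$ and $\tau'>0$, let $\rho^*$ be the least value of $\mathbb E\,r$ over functions $0\le r\le1$ with $\|\mathbb E[(1-2r)y\phi]\|\le\tau'$. This is the amount of corruption needed to hide the labels from $\phi$. The choice $r=\frac12$ is feasible. Write $h_w=\langle w,\phi\rangle$. The minimax theorem applies because $r$ ranges over a compact convex set, and it gives
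$$\begin{aligned}
\rho^*&=\min_r\sup_w\Big(\mathbb E\,r+\tfrac12\mathbb E[(1-2r)yh_w]-\tfrac{\tau'}2\|w\|\Big)\\
&=\sup_w\Big(\mathbb E\big[\tfrac12yh_w+\min\{0,1-yh_w\}\big]-\tfrac{\tau'}2\|w\|\Big)\\
&=\sup_w\Big(\mathrm{edge}^{\rm abs}_{\mathcal D}(h_w)-\tfrac{\tau'}2\|w\|\Big).
\end{aligned}$$
So if $\rho^*>\rho$, some $h_w$ with $\|w\|<1/\tau'$ has absolute edge above $\rho$.

For Part 1, take $\phi=\phi_{\theta_0}$ and $\tau'=\tau$. If $\rho^*\le\rho$, then on some $\rho$-corruption a run can stay at $\theta_0$, where the loss is $\frac12$. Hence $\rho^*>\rho$.

For Part 2, take $\phi=\bar\phi$ and $\tau'=\min\{\tau,\gamma\}$. Every $\rho$-corruption $\mathcal D'$ satisfies
$$\|\mathbb E_{\mathcal D'}[y\bar\phi]\|>\tau'. \tag{6}$$
Otherwise the zero-label gradient at each $\tilde\theta_t$ would be within $\tau$ of the true gradient, so $(\tilde\theta_t)$ would be a valid run. Its final loss would be at least $\frac12-\mathbb E_{\mathcal D'}[yf_{\tilde\theta_T}]\ge\frac12-\gamma$, contrary to the assumption. Thus again $\rho^*>\rho$. ∎

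The edge here does not shrink with $\tau$, unlike the square-loss edge $\tau^2/(2C_f^2)$ guaranteed by Malach et al.

As $\rho$ approaches $\frac12$, the benefit of differentiable learning disappears. Fix an input distribution and a class of Boolean functions. Suppose an unbiased model beats null prediction whenever some member of the class has classification error at most $\frac12-\varepsilon$. By Theorem 2, each member $c$ has an NTK predictor $h$ with $\frac12\mathbb E|c-h|<\varepsilon$. By the triangle inequality, minimizing the absolute loss with the NTK and thresholding then comes within $\varepsilon$ of the best member, for arbitrary labels. So if the model is even a weak agnostic learner, its own tangent kernel is a strong one.

### 5.2 Nothing More Is Forced

**Theorem 3.** *Let $K$ have a $d$-dimensional feature map $\phi$ with $\sup_x\|\phi(x)\|=1$. Let $\mathcal A$, $\gamma$, $\delta$ and $N$ be as in Theorem 1, and let $B\ge1$. There is a model of complexity $\mathrm{poly}(d,N,B)$ with an unbiased initialization and $\mathrm{NTK}=K$ that has the following property. Whenever some $h\in\mathcal F(K,B)$ has $\mathrm{edge}^{\rm abs}_{\mathcal D}(h)\ge\rho+\gamma$, the model ensures error $\mathrm{err}_{\mathcal D'}(\mathcal A)+\delta$ on every $\rho$-corruption $\mathcal D'$ of $\mathcal D$, at every small stepsize.*

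*Proof.* We have
$$\mathbb E_{\mathcal D'}[yh]=\mathbb E[1-2r]+\mathbb E[(1-2r)(yh-1)]\ge1-2\rho-\mathbb E|y-h|\ge2\gamma .$$
Therefore $\|\mathbb E_{\mathcal D'}[y\phi]\|\ge\gamma/B$, and Theorem 1 applies with $f_0=0$. ∎

The bound of Theorem 2 also cannot be improved by passing to a different kernel.

**Separation 2.** *For every $\rho\in(0,\frac12)$ and $0<\delta<\frac12-\rho$, there is a learning problem with a fixed input distribution such that*

- *[Gradient Descent] a model of complexity $\mathrm{poly}(n/\delta)$ with an unbiased initialization ensures, at every small stepsize, error $2\rho'(1-\rho')+\delta$ on every $\rho'$-corruption with $\rho'\le\rho$; but*
- *[Kernels] for every kernel $K$ there is an uncorrupted source distribution on which all of $\mathcal F(K,B)$ has absolute edge at most $\rho+\delta+B\,2^{-n/2}$.*

The quantity $2\rho'(1-\rho')$ is the best possible loss when labels are flipped independently with probability $\rho'$. In particular, gradient descent reaches error $\delta$ on clean data.

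*Proof.* There is an efficiently computable code $E$ from subsets of $[n]$ to $\{\pm1\}^m$, with $m=\mathrm{poly}(n/\delta)$, for which all codewords having correlation at least $\delta$ with a given binary word can be listed in time $\mathrm{poly}(n/\delta)$ (Sudan et al., 2001).

Let $\alpha=2(\rho+\delta)$. With probability $\alpha$ the input is a uniform $i\in[m]$, and otherwise it is a uniform $x\in\{\pm1\}^n$. The target $c_I$ labels $i$ by $E(I)_i$ and labels $x$ by $\chi_I(x)$.

After a corruption, put $\mu_i=\mathbb E[y\mid i]$. Then
$$\frac\alpha m\sum_i\mu_iE(I)_i\ge\alpha-2\rho=2\delta. \tag{7}$$
An SQ algorithm obtains estimates $\hat\mu_i\in[-1,1]$ within $\delta$ of $\mu_i$. The words $(\operatorname{sign}(\hat\mu_i-t))_i$ average to $\hat\mu$ over uniform $t\in[-1,1]$, and there are at most $m+1$ of them. One therefore has correlation at least $\delta$ with $E(I)$, so list decoding all of them yields a list containing $I$.

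The algorithm estimates $\mathbb E[y\,c_J]$ within $\delta/8$ for each listed $J$. It outputs the best candidate multiplied by its estimate, clipped to $[0,1]$. Since $\mathbb E[y\,c_I]\ge1-2\rho'$, the loss is at most $\frac12-\frac12(1-2\rho')^2+\delta/4$.

Now let $\phi(i)$ be the $i$th unit vector of $\mathbb R^m$, and let $\phi=0$ on the cube. By (7), $\|\mathbb E[y\phi]\|\ge2\delta/\sqrt m$. Theorem 1 gives the first item.

For the second item, Parseval's identity shows that any feature map with $\|\phi\|\le1$ has $\|\mathbb E_x[\chi_I\phi]\|\le2^{-n/2}$ for some $I$, where $x$ is uniform on the cube. Every $h\in\mathcal F(K,B)$ then has $\mathbb E_x|\chi_I-h|\ge1-B2^{-n/2}$. The inputs in $[m]$ contribute at most $\alpha/2$ to the absolute edge. ∎

## 6 Survey of Related Results

**Simulation by gradient descent.** Abbe and Sandon (2020) and Abbe et al. (2021) showed that gradient methods on specially designed networks can simulate general learning algorithms. The latter is the closest work to Theorem 1, and it establishes the equivalence in Part 1 of Corollary 1 in a closely related framework. Its constructions use a particular constant stepsize, and the initial predictor and tangent kernel are not prescribed. Theorem 1 lets both be arbitrary and covers all small stepsizes with one model. Malach et al. (2021a, Section 6) proposed extending their separations to small stepsizes. Corollary 1 does so for all learnable problems, at the cost of a polynomially larger model.

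Two results on evolvability are also related. Feldman (2009) used nonlinear losses to simulate general statistical queries. Feldman (2012) showed that, for a fixed input distribution, SQ learning can be carried out by discrete mutations that never increase the square loss.

Our construction borrows several devices. Splitting a query into a label-free part and a correlation is due to Bshouty and Feldman (2002). Rounding answers to a randomly shifted grid is used by Impagliazzo et al. (2022). Claim 1 combines it with approximation by small samples (Blum et al., 2008) and the derandomization of Adleman (1978). Clocks are a standard way to simulate discrete computation by differential equations (Branicky, 1995). Here the vector field must also be the gradient of a square loss on an unknown distribution.

**Necessary conditions.** For a fixed input distribution, Malach et al. (2021b) relate weak SQ learning to weak approximation by kernels. Abbe et al. (2022, 2025) show that forms of initial alignment are necessary for noisy gradient descent on standard networks. Theorem 1 shows that, for general models, no condition on the first-order expansion can go more than polynomially beyond that of Malach et al. (2021a). Karchmer and Malach (2025), Patel (2026) and Barzilai (2026) compare gradient and SQ methods with fixed features in the distribution-free setting, where the features are not tied to the initialization.

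**Robustness.** The duality in Theorem 2 is the one that Dachman-Soled et al. (2015) use to relate agnostic SQ learning to $\ell_1$ approximation by low-degree polynomials; see also Diakonikolas et al. (2021). Cancelling a gradient with corrupted data is a known poisoning attack (Lu et al., 2023). We apply the duality to the tangent features of the model itself. The matching converse for every kernel depends on Theorem 1.

## 7 Conclusion and Discussion

Gradient descent from an unbiased initialization needs an edge, but it need not work by amplifying that edge. In our construction the edge only supplies a slow decrease in the loss. The model uses this decrease to examine the data, and its final predictor can be unrelated to anything the kernel found. What the kernel does determine is how much label corruption it takes to stop training before it starts.

Our models are artificial, the polynomials have high degree, and we have treated only the square loss with binary labels. For a standard architecture, the tangent kernel may well say more about training. By Theorem 1, a proof of this must use something beyond the first-order expansion, polynomial smoothness and small steps. It would be interesting to find a natural property of architectures that suffices.

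## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- E. Abbe, E. Cornacchia, J. Hązła, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. *ICML*, 2022.
- E. Abbe, E. Cornacchia, J. Hązła, and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. *ICLR*, 2025.
- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. *STOC*, 2008.
- M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 1995.
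- N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR*, 2002.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
- I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- V. Feldman. Robustness of evolvability. *COLT*, 2009.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
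- A. Karchmer and E. Malach. The power of random features and the limits of distribution-free gradient descent. *ICML*, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Y. Lu, G. Kamath, and Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- E. Malach, P. Kamath, E. Abbe, and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021a. arXiv:2103.01210.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. *COLT*, 2021b.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.

## A Proofs from Section 3

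### A.1 Proof of Claim 1

A *seed* is a sequence of offsets $o_1,\dots,o_q$, each from $\{0,1,\dots,2q-1\}\cdot\xi/(2q)$. The tree of a seed runs $\mathcal A$. When $\mathcal A$ asks its $i$th query $\Phi$, the tree asks the queries $(\Phi-z)/3$ for all thresholds $z\in(o_i+\xi\mathbb Z)\cap[-2,2]$. It gives $\mathcal A$ the largest threshold with a positive sign.

On the path of $\mathcal D$ this answer is valid, so the leaf reached has loss at most $\mathrm{err}_{\mathcal D}(\mathcal A)$. Complete the tree arbitrarily where it is undefined, and pad it to depth $\ell$ with the constant query $1$.

Call a seed *clear* for a distribution if, along the path of that distribution, the expectation of each query of $\mathcal A$ is at distance at least $\xi/(4q)$ from all its thresholds. The $i$th query depends only on earlier offsets, and at most one of the $2q$ values of $o_i$ violates the condition. So a random seed is clear with probability at least $\frac12$.

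All answers lie in $(\xi/2q)\mathbb Z\cap[-2,2]$. Over all seeds and paths, $\mathcal A$ therefore asks at most $q(9q/\xi)^q$ distinct queries. By Hoeffding's inequality, every $\mathcal D$ agrees on all of them, within $\xi/(8q)$, with some empirical distribution on $m=O(q^3\xi^{-2}\log(9q/\xi))$ examples. There are at most $2^{(n+1)m}$ such empirical distributions. A union bound gives a list of $(n+1)m+1$ seeds containing a clear seed for each. This list is the advice in Theorem 1.

A seed that is clear for the approximation of $\mathcal D$ sends $\mathcal D$ along the same path, at distance at least $\xi/(8q)$ from each threshold. Dividing by $3$ gives the margin $\zeta$. ∎

### A.2 Proof of Claim 2

Put $g=f_\theta-f_0$, so that $y-f_\theta=\bar y-g$. The initial loss is at most $2$. By (5), for $t\le1$ we have $\int_0^t\|\dot\theta\|^2\le5$ and $2\mathcal L\le5$. Hence $\|\theta\|<3$ and $\mathbb E|\bar y-g|<3$, and the cutoff $\sigma(4-\|\theta\|)$ equals $1$.

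During the first phase, the definitions give these bounds:

- The query term is $O^*(\kappa^3)$, and its gradient in $u$ is $O^*(\kappa^2)$.
- The output term and its gradient in $u$ are $O^*(\kappa^{13})$, and its gradient in $w$ is $O^*(\kappa^7)$.

In particular $g=O^*(\kappa)$. With $\hat u=u/\|u\|$ and $\hat v=v/V$, we have
$$\dot u=v-\mathbb E[g\phi]+b'(s)\,\mathbb E[\bar y-g]\,\hat u+O^*(\kappa^2). \tag{8}$$

Until the clock first reaches $7$, we have $b'=0$ and so $u=t(v+O^*(\kappa))$. The term containing $b'$ is radial. Thus the angle $\vartheta$ between $u$ and $v$ satisfies
$$\dot\vartheta\le\frac{-V\sin\vartheta+O^*(\kappa)}{\|u\|},$$
and it stays $O^*(\kappa)$. Since $|b'|\le\gamma/8$ and $\gamma\le V\le2$, equation (8) now shows that $\|u\|$ grows at a rate in $[\gamma/2,3]$. The first phase therefore lasts for time $O^*(\kappa)<1$.

While $s\le s_*$ and $\|a\|\le\kappa^{15}$, we have $G=0$, so only the error in (4) moves $a$. Its total effect is $O^*(\kappa^{17})$. Hence the clock reaches $s_*$ within the first phase.

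Let $\varphi=\langle\hat v,\phi\rangle$. On the bumps of any block, $b'=0$ and
$$g=\kappa\big(s\varphi+b(s)\big)+O^*(\kappa^2).$$
Since $\langle\hat u,v\rangle=V\cos\vartheta=V+O^*(\kappa^2)$, equation (8) gives
$$\kappa\dot s=V-\kappa\big(s\,\mathbb E\varphi^2+b(s)\,\mathbb E\varphi\big)+O^*(\kappa^2).$$
Set $\lambda=\mathbb E\varphi/V$ and $A_Q=\mathbb E[\bar yQ]\,\mathbb E\varphi^2/V-\mathbb E[\varphi Q]$. Dividing and expanding to first order in $\kappa$,
$$\frac{\mathbb E[(\bar y-g)Q]}{\dot s}=\frac\kappa V\Big(\mathbb E[\bar yQ]+\kappa sA_Q-\kappa\, b(s)\big(\mathbb E[Q]-\lambda\mathbb E[\bar yQ]\big)+O^*(\kappa^2)\Big).$$
Change variables from $t$ to $s$. Integrating against $\psi(s-6k)$ gives the first formula of the claim. Integrating against $\omega(s-6k)$ and using (2) gives the second. ∎

### A.3 Proof of Claim 3

Let $j^*$ consist of the tree that Claim 1 provides for $\mathcal D$ and a guess with $|\lambda_{j^*}-\lambda|\le\zeta/8$. Let $\pi$ be the path of $\mathcal D$ in this tree, and let $h^*$ be its leaf.

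Over the whole first phase, the output term and the error in (4) move $w$ by $O^*(\kappa^8)$. All other motion of $w$ comes from the query term. During block $k$, only the functions $P_{jk}$ with this value of $k$ can be nonzero.

We show by induction on $k$ that $\pi_kw_{j^*k}\ge2\kappa^6$ from the end of block $k$ onward. Suppose the earlier weights of copy $j^*$ have been set in their blocks. Then during block $k$ the selectors in $P_{j^*k}$ are locally constant. They exert no force on the earlier weights, and they select the $k$th query $\Phi$ on the path. The weight $w_{j^*k}$ is $O^*(\kappa^8)$ before this block. During the block, the query term moves it at the rate $\kappa^3\,\mathbb E[(y-f_\theta)P_{j^*k}]$.

Apply the first formula of Claim 2 to $\Phi^1+\lambda_{j^*}\Phi^0$ and the second to $\Phi^0$. At the end of the block,
$$w_{j^*k}=\frac{\kappa^5\beta}V\Big(\mathbb E_{\mathcal D}\Phi+(\lambda_{j^*}-\lambda)\,\mathbb E[\bar y\Phi^0]+O^*(\kappa)\Big).$$
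Here $|\mathbb E_{\mathcal D}\Phi|\ge\zeta$, and the second term is at most $\zeta/4$ in absolute value. Hence $\pi_kw_{j^*k}\ge\kappa^5\beta\zeta/4\ge3\kappa^6$. Later motion of size $O^*(\kappa^8)$ leaves this above $2\kappa^6$, which completes the induction. After the last block, $m_\pi(w_{j^*})=1$ and so $H_{j^*}=h^*-f_0$. ∎

### A.4 Proof of Claim 4

If $\mathcal L_{\mathcal D}(f_0)\le\mathcal L_{\mathcal D}(h^*)+\delta/2$, take $t=0$. Otherwise, let $z=\mathbb E[\bar yH]\in\mathbb R^M$, evaluated when the clock reaches $s_*$. Then $\|z\|=O^*(1)$ and
$$z_{j^*}=\mathbb E[\bar y(h^*-f_0)]\ge\mathcal L_{\mathcal D}(f_0)-\mathcal L_{\mathcal D}(h^*)>\delta/2 .$$

**The end of the first phase.** For $s\ge s_*$ the query term vanishes. So $w$ moves by $O^*(\kappa^8)$, and every $H_j$ changes by $O^*(\kappa^2)$. Therefore $z(t):=\mathbb E[(y-f_\theta)H]$ equals $z+O^*(\kappa)$. The equation for $a$ is
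$$\dot a=G\,z(t)+\mu a+e,\qquad \mu=\frac{\partial G}{\partial\|a\|}\cdot\frac{\langle a,z(t)\rangle}{\|a\|},\qquad\|e\|\le\kappa^{16}.$$
Here $\partial G/\partial\|a\|\ge0$, and $\mu=0$ when $\|a\|\le\kappa^{15}$. Put $J(t)=\exp(-\int_0^t\mu)$ and $I(t)=\int_0^tJG$. As long as $\mu$ has been nonnegative, we have $J\le1$, and hence
$$J(t)\,a(t)=I(t)\big(z+O^*(\kappa)\big)+O^*(\kappa^{17}).$$

When $\|a\|$ first reaches $\kappa^{15}$, we still have $J=1$, so $I\ge\kappa^{15}/O^*(1)$. Since $I$ is nondecreasing, from then on $a$ is a positive multiple of a vector $z+O^*(\kappa)$. This makes $\langle a,z(t)\rangle$ strictly positive. By continuity, $\mu$ is nonnegative throughout the first phase.

It follows that $\frac d{dt}\langle a,z\rangle\ge G\|z\|^2/2-O^*(\kappa^{16})$. If the clock reached $s_*+2$, then $G\ge1$ would have held for time at least $\kappa/3$. This would force $\|a\|\ge\kappa/O^*(1)>\kappa^{14}$, which is impossible within the first phase. So the phase ends with $\|a\|=\kappa^{14}$ and $a_{j^*}\ge\|a\|/O^*(1)$.

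Put $\alpha=a/\kappa$, and let $e_*$ be the $j^*$th unit vector. At this time $\|\alpha-e_*\|^2=1-2\alpha_{j^*}+\kappa^{26}$, so
$$\|\alpha-e_*\|\le1-\kappa^{13}/O^*(1)\le1-3\kappa^{14}. \tag{9}$$

**The final fit.** Suppose the loss stays above $\mathcal L_{\mathcal D}(h^*)+\delta/2$ for a further time $4\kappa^2/\delta$. This interval ends before $t=1$.

Inequality (9) implies $\|a\|\ge3\kappa^{15}$. As long as $\|a\|>2\kappa^{15}$, the gain $G$ is locally equal to $1/\kappa$. Then $u$ has bounded speed, the clock changes by $O^*(\kappa)$, and the query term remains zero. The weights of copy $j^*$ move only through the error in (4), so $H_{j^*}=h^*-f_0$ continues to hold. The other $H_j$ may change.

With $g_0=\langle u,\phi\rangle+\kappa\, b(s)=O^*(\kappa)$, we have $\langle\alpha-e_*,H\rangle=f_\theta-(h^*+g_0)$. Convexity of the square loss gives
$$\begin{aligned}
\frac d{dt}\,\frac12\|\alpha-e_*\|^2&=\kappa^{-2}\,\mathbb E\big[(y-f_\theta)(f_\theta-h^*-g_0)\big]+O(\kappa^{15})\\
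&\le-\kappa^{-2}\big(\mathcal L(\theta)-\mathcal L_{\mathcal D}(h^*+g_0)\big)+O(\kappa^{15})\ \le\ -\frac{\delta}{4\kappa^2}.
\end{aligned}$$
So (9) persists, and with it the condition $\|a\|>2\kappa^{15}$. Over the interval, $\frac12\|\alpha-e_*\|^2$ must then fall by at least $1$. It starts below $\frac12$, a contradiction. ∎
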